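# Exact asymptotic risk of noise-free estimators in Gaussian wavelet regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Antoniadis and Fryzlewicz introduced the SQRT estimator, whose thresholds follow a square-root profile across scales, governed by a parameter $\theta$. It is noise-free, and its risk is within a logarithmic factor of the minimax risk. We ask how much better *any* equally noise-free estimator can be, for a fixed orthonormal wavelet transform and Gaussian noise of known variance. We call an estimator noise-free of order $\theta$ if, uniformly over all signals, it contains a pure-noise wavelet of width at least $w$ with probability $o(1)w^{-\theta}$. Within this class, SQRT (slightly corrected when $\theta=0$) is asymptotically minimax, with the exact constant, on every Besov sequence ball with $\nu>(1/p-1/2)_+$. It can nevertheless be beaten at individual signals. For compactly supported wavelets with exactly $r$ vanishing moments, we construct one estimator which remains minimax and has asymptotically the smallest risk in the class at every piecewise $C^r$ signal whose $r$th derivative is nondegenerate. When $\theta=0$, its advantage over SQRT at these signals is exactly a factor of four in sample size.

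**Keywords:** Noise-free reconstruction, threshold profile, exact minimax risk, familywise error, Besov spaces.

## 1 Introduction

Consider the regression model

$$y_i=f(i/n)+\varepsilon_i,\qquad i=1,\dots,n=2^J,$$

with independent $N(0,1)$ errors. An orthonormal discrete wavelet transform turns it into

$$y_{j,k}=d_{j,k}+\varepsilon_{j,k},\qquad j=0,\dots,J-1,\quad k=1,\dots,2^j,\tag{1}$$

together with one smooth coefficient. The errors in (1) are again independent $N(0,1)$, and $j=0$ is the coarsest scale. The risk of an estimator is $\mathrm{MSE}=n^{-1}\sum_i\mathbb E\{\hat f(i/n)-f(i/n)\}^2$, which can equally be computed from the estimated coefficients $\hat d_{j,k}$.

The universal threshold $\sqrt{2\log n}$ of Donoho and Johnstone (1994) gives a noise-free reconstruction: with high probability, all coefficients that are zero are estimated as zero. Antoniadis and Fryzlewicz (2005) showed that this remains true for hard thresholding with the lower thresholds

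$$t_j^2=2\log(n)\Big\{\theta+(1-\theta)\frac{j}{J-1}\Big\},\qquad 0<\theta\le1.\tag{2}$$

They selected this profile for its simplicity and named the estimator SQRT. They bounded its risk by $O(\log(n)\,n^{-2\nu/(2\nu+1)})$ on Besov balls of smoothness $\nu>1/p$. Related calibrations across scales appear in Donoho et al. (1996) and Dümbgen and Spokoiny (2001).

Term-by-term rules cannot adapt to the minimax rate (Cai, 2008), but rules which pool information across coefficients can (Cai, 1999; Johnstone and Silverman, 2005; Zhang, 2005). This raises the question studied here. *If an estimator may use the data in any way, but must be as noise-free as SQRT, by how much can it improve on SQRT?*

The closest result known to us is Theorem 2.2 of Song and Cheng (2018). It shows that an estimator without false discoveries has maximum risk at least a constant times $s\log n$ over $s$-sparse mean vectors. The constant is not identified, and the bound concerns only the worst case. Donoho (1995) proved an optimality property of soft thresholding among rules which shrink every coefficient, in a model with bounded deterministic noise. Spjøtvoll (1972) and Rosset et al. (2022) optimise multiple tests under related error constraints, with power as the objective. We obtain exact asymptotic mean-squared errors, both in the worst case and at individual signals, with no restriction on the form of the estimator.

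Section 2 grades the noise-free property by $\theta$ and introduces a modified estimator, SQRT-M. Section 3 shows that SQRT cannot be improved in the minimax sense. Section 4 gives matching bounds on the best risk at an arbitrary signal. Section 5 shows that SQRT-M attains the best risk at nondegenerate piecewise smooth signals. Section 6 concludes, and the theorems are proved in the Appendix.

## 2 A graded noise-free reconstruction property

An estimator means a sequence of possibly randomised rules, one for each $n$. A detail coefficient is *retained* if $\hat d_{j,k}\ne0$, and *discarded* otherwise. It is an *artefact* if it is retained although $d_{j,k}=0$. An artefact at scale $j$ spreads over about $2^{J-j}$ observations, so it is natural to require that coarse artefacts be rarer than fine ones.

**Definition 2.1** *Let $\theta\in[0,1]$. An estimator is noise-free of order $\theta$ if*

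$$\alpha_n:=\sup_{d}\ \max_{0\le j<J}\ 2^{\theta(J-j)}P_d(\text{there is an artefact at some scale } i\le j)\to0,\tag{3}$$

*where the supremum is over all coefficient arrays.*

For thresholding with fixed thresholds, artefacts are most likely when the signal is constant. For such rules, order $0$ is therefore precisely the property considered by Antoniadis and Fryzlewicz. For general rules it is strong control of the familywise error at a vanishing level. A condition at constant signals alone would say little about general rules, since a preliminary test of constancy would enforce it.

We extend SQRT to $\theta=0$ by setting $t_j^2=2j\log2+4\log J$. Put

$$A_j^2=2\theta(J-j)\log2,\qquad\text{so that}\qquad e^{-A_j^2/2}=2^{-\theta(J-j)}.$$

For every $\theta\in[0,1]$ and $J\ge2$,

$$0\le t_j^2-(2j\log2+A_j^2)\le4\log J.\tag{4}$$

Let $\bar\Phi$ be the standard normal tail function. SQRT has an artefact at scale $j$ with probability at most $2^{j+1}\bar\Phi(t_j)$. For $\theta>0$ this is at most $e^{-A_j^2/2}/t_0$, and a geometric sum gives $\alpha_n=O(J^{-1/2})$. For $\theta=0$ it is at most $J^{-2}$, so $\alpha_n\le1/J$. At a constant signal, an artefact at scale $0$ has probability $n^{-\theta+o(1)}$.

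Thus *SQRT with parameter $\theta$ is noise-free of order $\theta$, and of no higher order*. In particular, universal thresholding has order $1$.

There is another way to exclude artefacts. Pure noise is symmetric, so a group of coefficients containing no large negative value is unlikely to contain large positive noise. For a set $B$ of indices at scale $j$ and $k\in B$, let

$$T_{j,k}=\max\{|y_{j,l}|:\ l\in B,\ y_{j,l}\,y_{j,k}<0\},\qquad \max\emptyset=0.$$

We say that $k$ passes the *mirror test* in $B$ if

$$y_{j,k}^2>T_{j,k}^2+A_j^2+6\log J.\tag{5}$$

The use of negative statistics as controls is due to Barber and Candès (2015) and, for familywise errors, Janson and Su (2016). The margin in (5) allows us to reach the polynomially small error probabilities in (3). The following leave-one-out calculation is of the kind used for adaptive Bonferroni procedures (Guo, 2009).

Drop the index $j$ and put $U_k=\max\{0,\max_{l\in B\setminus\{k\}}(-y_l)\}$. This variable is independent of $y_k$, and it equals $T_k$ when $y_k>0$. The events $\{-y_k>U_k\}$ are disjoint, so

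$$\sum_{k\in B}P(-y_k>U_k)\le1.\tag{6}$$

The function $e^{x^2/2}\bar\Phi(x)$ is decreasing. Hence, if $d_k=0$ and $c\ge0$,

$$P\Big(y_k>\sqrt{U_k^2+c}\Big)\le e^{-c/2}\,\mathbb E\bar\Phi(U_k)=e^{-c/2}P(-y_k>U_k).$$

Sum over the zero coefficients using (6), and repeat with the signs reversed. Whatever the signal, the probability that a zero coefficient in $B$ passes (5) is at most $2J^{-3}e^{-A_j^2/2}$. Consequently, *retaining the coefficients which pass (5) in at most $J$ fixed sets per scale adds at most $2/J$ to $\alpha_n$*.

Divide each scale into the $J$ possibly empty blocks

$$B_{j,m}=\{k:(m-1)/J<k/2^j\le m/J\},\qquad m=1,\dots,J.$$

Set $\hat d_{j,k}=y_{j,k}$ if $|y_{j,k}|>t_j$ or if $k$ passes the mirror test in its block, and set $\hat d_{j,k}=0$ otherwise. As with SQRT, the smooth coefficient is left unchanged. We label this estimator SQRT-M. It is noise-free of order $\theta$, and the thresholding step takes $O(n)$ operations.

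## 3 Risk properties of the SQRT estimator

Following Antoniadis and Fryzlewicz, write $d_{j,k}=\sqrt n\,\beta_{j,k}$ for $j<J$, and let $\beta$ range over the Besov sequence ball

$$b=b^\nu_{p,q}(C)=\Big\{\beta:\sum_{j\ge0}2^{jq(\nu+1/2-1/p)}\|\beta_j\|_p^q\le C^q\Big\},$$

with the usual change when $q=\infty$. Define

$$V(\lambda)=\sup_{\beta\in b}\sum_{j\ge0}\sum_k\min(\beta_{j,k}^2,\lambda^2).$$

For example, $V(\lambda)=\sum_{j\ge0}\min(2^j\lambda^2,C^22^{-2j\nu})$ when $p=q=\infty$. We write $\sim$ when a ratio tends to one, and $\asymp$ when it is bounded away from zero and infinity.

**Theorem 3.1** *Fix $\theta\in[0,1]$, $0<p,q\le\infty$, $C>0$ and $\nu>(1/p-1/2)_+$. Put*

$$\lambda_n^2=\frac{1+2\nu\theta}{1+2\nu}\cdot\frac{2\log n}{n}.$$

*Then $V(\lambda_n)\asymp(\log n/n)^{2\nu/(2\nu+1)}$, and the following hold.*

*(i) Every estimator which is noise-free of order $\theta$ satisfies $\sup_{\beta\in b}\mathrm{MSE}\ge(1-o(1))V(\lambda_n)$.*

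*(ii) SQRT and SQRT-M with parameter $\theta$ satisfy $\sup_{\beta\in b}\mathrm{MSE}\sim V(\lambda_n)$.*

The competitors in (i) may depend on the ball, whereas SQRT does not. Each member of the family (2), including the universal hard threshold, therefore solves a constrained minimax problem exactly and adaptively. Lowering $\theta$ from $1$ to $0$ has the same effect on $\lambda_n$ as dividing the noise variance by $2\nu+1$. The proof is in Appendix B.

## 4 The best risk at a given signal

A minimax bound leaves open the possibility that an estimator does far better at most signals. We now bound the risk at each signal separately. For $L,A\ge0$, let

$$\tau(L,A)=\begin{cases}\dfrac{L^2+A^2}{2L},&A<L,\\[6pt] A,&A\ge L.\end{cases}\tag{7}$$

This function is continuous and homogeneous of degree one, and $L/2\le\tau\le\sqrt{L^2+A^2}$.

Group the coefficients at each scale into *bins* according to the integer part of $|d_{j,k}|$. Let $N_{j,k}$ be the size of the bin containing $(j,k)$, and put $\tau_{j,k}=\tau(\sqrt{2\log N_{j,k}},A_j)$. For real $\eta$, define

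$$R(d;\eta)=\sum_{j,k}d_{j,k}^2\,\mathbb I\{d_{j,k}^2\le\tau_{j,k}^2+\eta J\},\qquad I(d)=\sum_{j,k}\min(d_{j,k}^2,1).$$

Here $I(d)/n$ is the ideal risk of Donoho and Johnstone (1994).

**Theorem 4.1** *Fix $\theta\in[0,1]$.*

*(i) For every estimator which is noise-free of order $\theta$, and every $\eta>0$,*

$$n\,\mathrm{MSE}\ge(1-o(1))R(d;-\eta)-I(d),$$

*where the $o(1)$ term does not depend on $d$.*

*(ii) For every sequence of signals $d=d^{(n)}$ there is an estimator, depending on this sequence and noise-free of order $\theta$, whose risk at $d$ satisfies*

$$n\,\mathrm{MSE}\le R(d;\eta)+I(d)+1$$

*for every $\eta>0$ and all sufficiently large $n$.*

Suppose that a scale holds $N=e^{L^2/2}$ coefficients of similar size. A union bound over them leads to the threshold $\sqrt{L^2+A_j^2}$, which for $N=2^j$ is essentially $t_j$. Theorem 4.1 says that the real boundary between recoverable and unrecoverable coefficients is $\tau(L,A_j)$. For $\theta=0$, this is exactly half the union-bound threshold. The proof is in Appendix C.

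It follows that the logarithmic loss is not confined to the worst case. Suppose that the $i$th largest of the $|d_{j,k}|$ is $\asymp\sqrt n\,i^{-\nu-1/2}$, uniformly in $i$, with the coefficients placed arbitrarily. Choose $0<2c<\kappa<1/(2\nu+1)$. In bins of size at least $n^\kappa$ we have $\tau_{j,k}^2\ge(\kappa/2)\log n$. Hence, for small $\eta$,

$$R(d;-\eta)\ge\sum_{j,k} d_{j,k}^2\mathbb I\{d_{j,k}^2\le c\log n\}-O(n^\kappa J^3)\asymp n(\log n/n)^{2\nu/(2\nu+1)},$$

while $I(d)\asymp n^{1/(2\nu+1)}$. At every such signal, every noise-free estimator thus has risk at least of order $(\log n/n)^{2\nu/(2\nu+1)}$, even if it was designed for that signal.

## 5 Data-driven optimality for piecewise smooth signals

The estimator in Theorem 4.1(ii) uses the signal to group the coefficients. For a piecewise smooth signal, neighbouring coefficients are already similar in size and sign, so the fixed blocks of SQRT-M serve the same purpose.

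In this section the transform is the periodised discrete wavelet transform generated by finite orthonormal filters. The high-pass filter $(g_i)$ has exactly $r\ge1$ vanishing moments. We call $f$ *piecewise $C^r$* if $[0,1]$ splits into finitely many intervals, on each of which $f$ agrees with a function that is $C^r$ on the closed interval. This is the classical setting for risk expansions of wavelet estimators; see Hall and Patil (1995).

We call $f^{(r)}$ *nondegenerate* if it is not almost everywhere zero and the set $\{|f^{(r)}|=c\}$ has measure zero for every $c>0$. The heavisine test signal satisfies both conditions for every $r$. Define

$$F=\frac{\sum_i i^rg_i}{2^{r+1/2}\,r!}\,f^{(r)},\qquad Q_f(\lambda)=\sum_{j\in\mathbb Z}2^{-2rj}\int_0^1F^2\,\mathbb I\{|F|\le2^{j(r+1/2)}\lambda\}\,dx.$$

**Theorem 5.1** *Fix $\theta\in[0,1]$, and let $f$ be piecewise $C^r$ with nondegenerate $f^{(r)}$. Put*

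$$a=2r\theta,\qquad \gamma_*=\begin{cases}(1+a)^2/4,&a\le1,\\ a,&a\ge1,\end{cases}\qquad \lambda_n(\gamma)^2=\frac{\gamma}{2r+1}\cdot\frac{2\log n}{n}.$$

*The following hold for the risk at $f$.*

*(i) Every estimator which is noise-free of order $\theta$ satisfies $\mathrm{MSE}\ge(1-o(1))\,Q_f(\lambda_n(\gamma_*))$.*

*(ii) SQRT-M satisfies $\mathrm{MSE}\sim Q_f(\lambda_n(\gamma_*))$.*

*(iii) SQRT satisfies $\mathrm{MSE}\sim Q_f(\lambda_n(1+a))$.*

The proof is in Appendix D. We make three remarks.

1. Part (i) involves no supremum over neighbouring signals, and it covers estimators tailored to $f$. SQRT-M is thus asymptotically *uniformly best* in its class on these signals. By Theorem 3.1, it gives up nothing in the worst case.

2. SQRT-M divides the effective noise variance of SQRT by
$$\frac{1+a}{\gamma_*}=\begin{cases}4/(1+2r\theta),&\theta\le1/(2r),\\ 1+1/(2r\theta),&\theta\ge1/(2r).\end{cases}$$
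For $r=5$ and $\theta=0.01$, as used by Antoniadis and Fryzlewicz, this factor is about $3.64$.

3. For $\theta=0$ we have $\lambda_n(1/4)\sim\lambda_{4n}(1)$. The risk of SQRT-M with $n$ observations is then asymptotically that of SQRT with $4n$ observations, and no noise-free estimator does better.

## 6 Conclusion

The parameter of the square-root profile is the exponent with which wide artefacts become rare. Once this exponent is prescribed, the profile is exactly minimax on the Besov balls of Theorem 3.1, among all estimators. At nondegenerate piecewise smooth signals, comparing each coefficient with neighbours of the opposite sign gives the largest possible improvement.

These are first-order results for Gaussian noise of known variance and a fixed orthonormal transform. They do not cover translation-invariant averaging. We also make no finite-sample claim for SQRT-M: at $n=1024$, the margin $6\log J$ in (5) is about as large as $2\log n$, so practical use would require a finer calibration.

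## A Auxiliary lemmas

Throughout the Appendix, $n$ is sufficiently large and $K$ denotes a constant which may change between occurrences. The first lemma reduces the risk of the two estimators to the energy they discard.

**Lemma A.1** *For SQRT and SQRT-M, uniformly in $d$,*

$$n\,\mathrm{MSE}\le\sum_{j,k}d_{j,k}^2P((j,k)\text{ is discarded})+I(d)+n^{o(1)}.$$

*For $\eta>0$, the terms with $|d_{j,k}|>(1+\eta)t_j$ contribute at most $(1+1/\eta)^2I(d)$ to the sum.*

*Proof.* The difference between $n\,\mathrm{MSE}$ and the displayed sum is $1+\sum\mathbb E\,\varepsilon_{j,k}^2\mathbb I\{\text{retained}\}$. Indices with $|d_{j,k}|>1$ contribute at most $I(d)$. With $u=2\sqrt{\log n}$, the events $|\varepsilon_{j,k}|>u$ contribute $o(1)$ in total. It remains to bound, by $n^{o(1)}$, the expected number of retained indices with $|d_{j,k}|\le1$ and $|y_{j,k}|\le u+1$.

At scale $j$, the expected number of these which exceed $t_j$ is at most $2^je^{-(t_j-1)^2/2}\le e^{t_j}$, by (4). For the mirror test, the ratio of the densities of $y_k$ at $y$ and at $-y$ is $e^{2d_ky}$. Conditioning on $U_k$ therefore gives

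$$P(U_k<y_k\le u+1)\le e^{2(u+1)}P(-y_k>U_k).$$

By (6) and symmetry, each block contributes at most $2e^{2(u+1)}$. There are at most $J^2$ blocks, and $t_j$ and $u$ are $O(\sqrt J)$. This proves the first claim.

If $|d_{j,k}|>(1+\eta)t_j$, discarding requires $|\varepsilon_{j,k}|\ge|d_{j,k}|\eta/(1+\eta)$. Since $t_j\ge1$, Chebyshev's inequality gives the second claim. ∎

The next lemma limits what can be retained when a few zeros are hidden among the coefficients.

**Lemma A.2** *Suppose that, at every signal, an estimator has an artefact at scale $j$ with probability at most $\alpha$. Fix a signal $d$ and a set $S$ of $N\ge1$ indices at scale $j$ on which $|d_k|\le\mu$. Let $Z$ be the retained fraction of $S$. Let $\tilde P$ be the law obtained by replacing each $d_k$, $k\in S$, by zero independently with probability $\pi\in(0,1)$. Then, for $x>0$,*

$$\tilde{\mathbb E}Z\le\bar\Phi(x)+\alpha+\frac{\alpha}{N\pi}\,e^{\mu^2/2+\mu x}.\tag{8}$$

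*Proof.* Call $k\in S$ ordinary if $d_k(y_k-d_k)\le|d_k|x$, where $d_k$ is the value before replacement. Whether or not it was replaced, $k$ fails to be ordinary with probability at most $\bar\Phi(x)$.

Given the data and any auxiliary randomisation, the replacement indicators are independent, with odds $\frac{\pi}{1-\pi}\exp(d_k^2/2-d_ky_k)$. For ordinary $k$, these odds are at least $\omega=\pi e^{-\mu^2/2-\mu x}$.

Let $X$ be the number of retained ordinary indices. Retaining a replaced index creates an artefact. The conditional probability of no artefact at scale $j$ is therefore at most $(1+\omega)^{-X}\le(1+\omega X)^{-1}$. Hence

$$\alpha\ge\tilde{\mathbb E}\frac{\omega X}{1+\omega X}\ge\frac{\omega\,\tilde{\mathbb E}X}{1+\omega N}.$$

Thus $\tilde{\mathbb E}X/N\le\alpha+\alpha/(\omega N)$, and (8) follows. ∎

For a nonempty set $S$ at scale $j$, write $\tau_S=\tau(L,A_j)$, where $L^2=2\log|S|$. Note that $\tau_S^2\le L^2+A_j^2\le2\log n$. We shall use two descriptions of (7):

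$$\tau^2=(L-\tau)_+^2+A^2,\qquad \tau^2=\max_{0\le v\le1}\Big\{\frac{A^2}{1+v}+\frac{vL^2}{(1+v)^2}\Big\}.\tag{9}$$

The first follows by substitution. For the second, maximise the quadratic $zA^2+z(1-z)L^2$ over $z=1/(1+v)\in[1/2,1]$.

We now hide so few zeros that their presence cannot be detected. The Hellinger calculation is a form of the sparse mixture bound of Ingster (1997); see also Donoho and Jin (2004).

**Lemma A.3** *Fix $\eta>0$ and an estimator which is noise-free of order $\theta$. The expected retained fraction of $S$ under $P_d$ tends to zero, uniformly over all $d$, $j$ and $S$ such that $\max_{k\in S}d_k^2\le\tau_S^2-\eta J$.*

*Proof.* Let $N=|S|$ and $\mu=\max_{k\in S}|d_k|$, and let $v$ attain the maximum in (9). Define $\pi$ by

$$N\pi^{1+v}e^{v(1+v)\mu^2/2}=J^{-2},$$

so that $0<\pi\le1/J$.

In coordinate $k\in S$, the likelihood ratio of $\tilde P$ to $P_d$ is $1+\pi(\Lambda_k-1)$, where $\Lambda_k=\exp(d_k^2/2-d_ky_k)$. For $z\ge-1$,

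$$(\sqrt{1+z}-1)^2\le\min(z^2,|z|)\le|z|^{1+v}.$$

The squared Hellinger distance $\int(\sqrt{d\tilde P}-\sqrt{dP_d})^2$ in this coordinate is thus at most

$$\pi^{1+v}(1+\mathbb E_d\Lambda_k^{1+v})\le2\pi^{1+v}e^{v(1+v)\mu^2/2}.$$

Squared Hellinger distance is subadditive over products, and it dominates the squared total variation distance. Hence $|\mathbb E_dZ-\tilde{\mathbb E}Z|\le\sqrt2/J$.

Apply (8) with $\alpha=\alpha_ne^{-A_j^2/2}$ and $x=J^{1/4}$. The first two terms tend to zero. The third is at most

$$\alpha_nJ^2\exp\Big\{\frac{(1+v)\mu^2}{2}-\frac{A_j^2}{2}-\frac{vL^2}{2(1+v)}+\mu x\Big\}=\alpha_nJ^2\exp\Big\{\frac{1+v}{2}(\mu^2-\tau_S^2)+\mu x\Big\}.$$

The last exponent is at most $-\eta J/2+O(J^{3/4})$, uniformly. ∎

On the other side of the boundary, the mirror test succeeds.

**Lemma A.4** *For every $\eta>0$ there is $c>0$ such that the following holds for large $n$. If the coefficients in $S$ have a common sign and $\min_{k\in S}d_k^2\ge\tau_S^2+\eta J$, then each $k\in S$ fails the mirror test in $S$ with probability at most $2e^{-cJ}$.*

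*Proof.* Take the sign to be positive. Since $\tau_S^2\le2\log n$, there is $\delta=\delta(\eta)>0$ such that $d_l\ge\tau_S+2\delta\sqrt J$ for all $l\in S$. Outside an event of probability at most $2e^{-\delta^2J/2}$,

$$\varepsilon_k\ge-\delta\sqrt J\qquad\text{and}\qquad\min_{l\in S}\varepsilon_l\ge-L-\delta\sqrt J.$$

Then $y_k\ge\tau_S+\delta\sqrt J$ and $T_k\le(L-\tau_S)_+$. By the first identity in (9), $y_k^2\ge T_k^2+A_j^2+\delta^2J$, which implies (5) for large $J$. ∎

## B Proof of Theorem 3.1

Put $\rho=2\nu/(2\nu+1)$. Define the real number $j_\lambda$ by $2^{-j_\lambda(\nu+1/2)}=\lambda$, so that $2^{j_\lambda}\lambda^2=\lambda^{2\rho}$.

Let $\bar p=\min(p,2)$ and $\bar s=\nu+1/2-1/\bar p>0$. For $\beta\in b$ we have $\|\beta_j\|_{\bar p}\le C2^{-j\bar s}$, using Hölder's inequality when $p>2$. Hence, with $c=\min(1,\bar p\bar s)$,

$$\sum_k\min(\beta_{j,k}^2,\lambda^2)\le\min\big(2^j\lambda^2,\ \lambda^{2-\bar p}C^{\bar p}2^{-j\bar p\bar s}\big)\le K\lambda^{2\rho}\,2^{-c|j-j_\lambda|}.\tag{10}$$

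Conversely, for small $\lambda$, take the largest $j$ with $C2^{-j(\nu+1/2)}\ge\lambda$. The array equal to $\lambda$ at this scale and zero elsewhere lies in $b$. Thus $V(\lambda)\asymp\lambda^{2\rho}$ as $\lambda\to0$. We also have $V(z\lambda)\le z^2V(\lambda)$ for $z\ge1$.

Now write $\lambda=\lambda_n$, and fix $\eta\in(0,1)$ and $M\ge1$. Call a scale *central* if $|j-j_\lambda|\le M$. Since $j_\lambda=J/(2\nu+1)+O(\log J)$, all central scales lie in $\{0,\dots,J-1\}$. By (4), on central scales,

$$t_j^2\sim2j\log2+A_j^2\sim n\lambda^2.\tag{11}$$

The constants $K$ below do not depend on $M$.

*Upper bound.* On $b$ we have $I(d)\le nV(n^{-1/2})=o(n\lambda^{2\rho})$. The term $n^{o(1)}$ is also $o(n\lambda^{2\rho})$. By Lemma A.1, it suffices to bound the sum of $d_{j,k}^2$ over $|d_{j,k}|\le(1+\eta)t_j$.

By (11), central scales contribute at most $nV((1+2\eta)\lambda)$. Since $t_j^2\le Kn\lambda^2$ at all scales, (10) bounds the remaining contribution by $K2^{-cM}n\lambda^{2\rho}$. Therefore

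$$\sup_{\beta\in b}\mathrm{MSE}\le\{(1+2\eta)^2+K2^{-cM}+o(1)\}V(\lambda).$$

*Lower bound.* Take an array which attains $V(\lambda)$ up to a factor $1-\eta$. Truncate its entries in absolute value at $\lambda$, multiply them by $1-\eta$, and set the non-central scales to zero. By (10), the resulting $\beta\in b$ satisfies

$$\sum_{j,k}\beta_{j,k}^2\ge\{(1-\eta)^3-K2^{-cM}\}V(\lambda).$$

The coefficients $d=\sqrt n\beta$ are bounded in absolute value by $\mu=(1-\eta)\sqrt n\lambda$.

Replace each coefficient by zero independently with probability $\pi=1/J$. Every resulting array lies in $b$. At each central scale, apply Lemma A.2 to the whole scale, conditionally on the replacements at other scales, with $\alpha=\alpha_ne^{-A_j^2/2}$ and $x=J^{1/4}$. By (11), the third term of (8) is

$$\alpha_nJ\exp\{(\mu^2-2j\log2-A_j^2)/2+\mu x\}\to0.$$

The expected number of retained central indices is therefore $o(2^{j_\lambda})$.

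A coefficient which is neither replaced nor retained contributes $d_{j,k}^2$ to the loss. The average of $n\,\mathrm{MSE}$ over the replacements is consequently at least

$$(1-\pi)\sum_{j,k}d_{j,k}^2-\mu^2\,o(2^{j_\lambda})\ge\{(1-\eta)^3-K2^{-cM}-o(1)\}\,nV(\lambda).$$

In both bounds, let $n\to\infty$, then $M\to\infty$ and $\eta\to0$. Since SQRT and SQRT-M are noise-free of order $\theta$, both parts follow. ∎

## C Proof of Theorem 4.1

(i) Coefficients with $|d_{j,k}|<1$ contribute at most $I(d)$ to $R(d;-\eta)$. Let $S$ be any other bin which contains a coefficient counted in $R(d;-\eta)$. Magnitudes within $S$ differ by less than $1$, and $\tau_S=O(\sqrt J)$. Hence all coefficients in $S$ satisfy $d_k^2\le\tau_S^2-\eta J/2$.

By Lemma A.3, the expected retained fraction of $S$ is $o(1)$, uniformly. Squared coefficients within $S$ differ by a factor of at most $4$, so the expected discarded energy is at least $(1-o(1))\sum_{k\in S}d_k^2$. Summing over these bins proves (i).

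(ii) Construct the estimator from the given signal $d$ as follows. In each bin with integer part between $1$ and $J$, multiply every $y_{j,k}$ by the sign of $d_{j,k}$ and perform the mirror test. Output $d_{j,k}$ if this test is passed or if $|y_{j,k}|>t_j$, and output zero otherwise. Leave the smooth coefficient unchanged.

The bins and signs do not depend on the data, and at most $J$ bins are tested per scale. By Section 2, this estimator satisfies (3), with the supremum over all signals.

At $d$, its loss consists of the discarded energy and the error in the smooth coefficient. Consider a coefficient not counted in $R(d;\eta)$; it has $|d_{j,k}|\ge1$.

- If $|d_{j,k}|<J+1$, its whole bin $S$ satisfies $d_l^2\ge\tau_S^2+\eta J/2$. By Lemma A.4, its expected loss is at most $2(J+1)^2e^{-cJ}$.
- If $|d_{j,k}|\ge J+1$, then $|d_{j,k}|\ge2t_j$, and its expected loss is at most $d_{j,k}^2e^{-d_{j,k}^2/8}$.

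Both bounds are below $1$ for large $n$, and there are at most $I(d)$ such coefficients. ∎

## D Proof of Theorem 5.1

Define $\rho$ and $j_\lambda$ as in Appendix B, with $\nu=r$.

*The function $Q_f$.* Its $j$th term is at most

$$\min(2^j\lambda^2,K2^{-2rj})\le K\lambda^{2\rho}2^{-|j-j_\lambda|}.\tag{12}$$

By nondegeneracy and dominated convergence, $Q_f$ is positive and continuous. A shift of the summation index gives $Q_f(2^{-r-1/2}\lambda)=2^{-2r}Q_f(\lambda)$. Hence $Q_f(\lambda)/\lambda^{2\rho}$ is a positive, continuous and periodic function of $\log\lambda$. In particular,

$$Q_f(\lambda)\asymp\lambda^{2\rho},\qquad\sup_{\lambda>0}|Q_f(z\lambda)/Q_f(\lambda)-1|\to0\quad\text{as }z\to1.\tag{13}$$

*The coefficients of $f$.* Count $0$ and $1$ among the break points of $f$. The discrete wavelet indexed by $(j,k)$ is supported, modulo $1$, within distance $K2^{-j}$ of $k/2^j$. Its $\ell^1$ norm is therefore at most $K2^{(J-j)/2}$. For all but boundedly many $k$ at each scale, this neighbourhood of $k/2^j$ contains no break point.

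Let $H$ and $G$ be the transfer functions of the low-pass and high-pass filters, and put $m=J-j$. For these $k$, the transfer function of the wavelet is, up to a shift,

$$G(2^{m-1}\xi)\prod_{l=0}^{m-2}H(2^l\xi).$$

Since $H(0)=\sqrt2$ and $G$ has a zero of order $r$ at the origin, the moments of order below $r$ vanish. The $r$th moment is $2^{(m-1)(r+1/2)}\sum_i i^rg_i$. Taylor's formula now gives

$$d_{j,k}=\sqrt n\,2^{-j(r+1/2)}\{F(k/2^j)+e_{j,k}\}.\tag{14}$$

Here the $e_{j,k}$ are bounded and tend to zero as $j\to\infty$, uniformly in $n$ and in these $k$. It follows that $I(d)=O(n^{1-\rho})$.

*Reduction to blocks.* Let $\lambda=\lambda_n(\gamma)$, where $\gamma$ is $\gamma_*$ or $1+a$. Then $n\lambda^2\asymp J$ and $n\lambda^{2\rho}\asymp J2^{j_\lambda}$. Fix $\eta\in(0,1/4)$ and $M\ge1$, and define central scales as before.

Call $B=B_{j,m}$ *good* if $j$ is central and the interval $\Delta_B=((m-1)/J,m/J]$ is at distance at least $1/J$ from all break points. All but boundedly many blocks at each central scale are good.

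Put $D_j=\sqrt n\,2^{-j(r+1/2)}F$, and let $\mu_B$ be its value at the midpoint of $\Delta_B$. By (14) and uniform continuity, uniformly over good blocks,

$$\mu_B=O(\sqrt J),\qquad d_{j,k}=\mu_B+o(\sqrt J)\ \ (k\in B),\qquad D_j(x)=\mu_B+o(\sqrt J)\ \ (x\in\Delta_B).\tag{15}$$

Since $|B|=2^j/J+O(1)$, this gives

$$\sum_{k\in B}d_{j,k}^2=n2^{-2rj}\int_{\Delta_B}F^2+o(2^j).$$

For $z=1\pm\eta$, let $E(z)$ be the total energy $\sum d_{j,k}^2$ of the good blocks with $|\mu_B|\le z\sqrt n\lambda$. Sum the last display over these blocks, using (15) to compare the indicators and (12) to bound the non-central terms of $Q_f$. We obtain

$$Q_f((z-\eta)\lambda)-\{K2^{-M}+o(1)\}\lambda^{2\rho}\le E(z)/n\le Q_f((z+\eta)\lambda)+o(\lambda^{2\rho}).\tag{16}$$

Consider the following two properties of an estimator, each required uniformly over good blocks and for all $\eta$ and $M$.

- **(L)** If $|\mu_B|\le(1-\eta)\sqrt n\lambda$, the expected retained fraction of $B$ tends to $0$.
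- **(U)** If $|\mu_B|>(1+\eta)\sqrt n\lambda$, the expected retained fraction of $B$ tends to $1$.

The good blocks contain $O(2^{j_\lambda})$ coefficients, each with $d_{j,k}^2=O(J)$. For any estimator, (L) therefore implies

$$n\,\mathrm{MSE}\ge E(1-\eta)-o(n\lambda^{2\rho}).\tag{17}$$

For SQRT and SQRT-M, use Lemma A.1. Coefficients with $|d_{j,k}|>2t_j$ contribute $O(I(d))$. Of the others, those at non-central scales contribute at most $K2^{-M}n\lambda^{2\rho}+O(J^2)$, by (12) and (14). Those in central blocks which are not good contribute $O(2^{j_\lambda})$. Thus, for these two estimators, (U) implies

$$n\,\mathrm{MSE}\le E(1+\eta)+\{K2^{-M}+o(1)\}\,n\lambda^{2\rho}.\tag{18}$$

Let $n\to\infty$, then $M\to\infty$ and $\eta\to0$. By (13) and (16)–(18), property (L) gives $\mathrm{MSE}\ge(1-o(1))Q_f(\lambda)$. For SQRT and SQRT-M, property (U) gives the matching upper bound.

*Verification of (L) and (U).* Put $L_n^2=2\log(n)/(2r+1)$. Uniformly over good blocks,

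$$2\log|B|\sim2j\log2\sim L_n^2,\qquad A_j^2=(a+o(1))L_n^2.$$

By (4), (7) and the identity $\gamma_*=\tau(1,\sqrt a)^2$,

$$\tau_B^2\sim n\lambda_n(\gamma_*)^2,\qquad t_j^2\sim n\lambda_n(1+a)^2.$$

Take $\gamma=\gamma_*$. By (15) and Lemma A.3, every estimator which is noise-free of order $\theta$ has property (L). This proves (i). In a block covered by (U), all coefficients have the same sign, by (15). Lemma A.4 then shows that SQRT-M has property (U), which together with (i) proves (ii).

Finally, take $\gamma=1+a$. In the blocks covered by (L), the magnitudes $|d_{j,k}|$ lie below $t_j$ by at least a fixed multiple of $\sqrt J$. In those covered by (U), they lie above $t_j$ by such a margin. SQRT therefore has both properties, which proves (iii). ∎
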